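# DIRECTION ESTIMATION BELOW THE CONSISTENCY THRESHOLD: EXACT MINIMAX LAWS WHEN THE DESIGN COVARIANCE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

The direction of a regression vector is a leading generalized eigenvector. We determine how well it can be estimated when the sample is too small for consistency and the covariance of the Gaussian covariates is known only to have its spectrum in $[1/\kappa,1]$. When $p/n\to\gamma$, the minimax angle and the minimax prediction risk over all estimators are given by the root of an explicit quadratic. Regularization improves the minimax angle if and only if $\kappa(1-\gamma)<1$. Otherwise the sample generalized eigenvector is minimax. That eigenvector is also admissible for every $n\ge p$. For $s$-sparse vectors, with $n$ between $s$ and a small multiple of $s\log(p/s)$, we find the best guaranteed correlation with the true direction, including its constant, and attain it in linear time.

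## 1. INTRODUCTION

We observe $(X,Y)$ from the linear model

$$Y=X\beta+U,\tag{1}$$

where the $n$ rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors and $U\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. None of $\beta$, $\Sigma$ and $\sigma$ is known.

Sauvenier and Van Bellegem (2026) identify the direction of $\beta$ as the leading generalized eigenvector of the pair $(\Sigma_{XY}\Sigma_{YX},\Sigma)$, where $\Sigma_{XY}=\Sigma\beta$. They estimate the direction first and the magnitude second, and they study $s$-sparse vectors when $s\log(p/s)/n\to0$. In their simulations, however, the direction error is of constant order. The question is then how much of the leading eigenvalue an estimated direction can capture.

Write $\|v\|_\Sigma^2=v^\top\Sigma v$ and

$$\cos_\Sigma(\phi,\beta)=\frac{\phi^\top\Sigma\beta}{\|\phi\|_\Sigma\|\beta\|_\Sigma},$$

with value zero if $\phi=0$. Its square is the population Rayleigh quotient of $\phi$ divided by the leading generalized eigenvalue. Equivalently, it is the share of the population $R^2$ that $\phi$ delivers out of sample.

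Let $\mathcal M(s,\kappa)$ be the set of $(\beta,\Sigma,\sigma)$ with $1\le\|\beta\|_0\le s$, $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\sigma>0$. For $\kappa=\infty$, every positive definite $\Sigma$ is allowed. With $\mathrm{snr}=\|\beta\|_\Sigma^2/\sigma^2$, define

$$\mathcal C_n(s,r,\kappa)=\sup_{\hat\phi}\ \inf_{\mathcal M(s,\kappa),\ \mathrm{snr}\ge r}\mathbb E\cos_\Sigma(\hat\phi,\beta),\qquad 
\mathcal R_n(r,\kappa)=\inf_{\hat\beta}\ \sup_{\mathcal M(p,\kappa),\ \mathrm{snr}\le r}\frac{\mathbb E\|\hat\beta-\beta\|_\Sigma^2}{\sigma^2}.$$

This article has three results. Theorem 1 shows that the least squares direction is admissible, so there is no Stein effect for the direction. Theorem 2, the main result, gives the limits of $\mathcal C_n(p,r,\kappa)$ and $\mathcal R_n(r,\kappa)$ for every aspect ratio, signal-to-noise ratio and $\kappa$. Theorem 3 gives an exact asymptotic equivalent of $\mathcal C_n(s,r,\kappa)$ in sparse models below the consistency threshold.

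The closest earlier results are due to Dicker. For $\Sigma=I$, Dicker (2016) proves that ridge regression is asymptotically minimax, which is essentially the case $\kappa=1$ of Theorem 2. For arbitrary $\Sigma$, Dicker (2013) finds the best estimator that is equivariant under all linear changes of the covariates. That is not a minimax bound, because the Hunt–Stein theorem fails for the general linear group (James and Stein, 1961). Equivariance also excludes ridge regression, principal components and the Lasso. Theorem 2 removes this restriction and covers all intermediate $\kappa$. Mourtada (2022) finds the exact minimax risk when the signal is unbounded. Dobriban and Wager (2018) and Hastie et al. (2022) compute the risk of ridge regression for general $\Sigma$.

For sparse models, Raskutti, Wainwright, and Yu (2011) give the minimax rate. Guo et al. (2024) give its constant when $\Sigma=I$ and $s\log(p/s)/n\to0$. For isotropic designs, Reeves, Xu, and Zadik (2019) and Luneau, Barbier, and Macris (2020) show that the attainable correlation tends to zero below a threshold of order $s\log(p/s)$. Theorem 3 determines its size, and allows $\Sigma$ to be unknown.

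Our lower bounds use designs whose variance is reduced along $\beta$. The prior of Section 2 adapts one that Kiefer and Schwartz (1965) introduced to prove the admissibility of multivariate tests. Negatively spiked designs also appear in the computational lower bounds of Buhai, Ding, and Tiegel (2024) and Kelner et al. (2024). What we add is that they are least favorable among all of $\mathcal M(s,\kappa)$, with the exact constant. The sparse lower bound uses the planting and cavity arguments surveyed by Zdeborová and Krzakala (2016).

Section 2 constructs the prior and proves Theorem 1. Section 3 treats proportional dimensions, Section 4 treats sparse models, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. A LEAST FAVORABLE FAMILY OF DESIGNS

Let $\hat\Sigma=X^\top X/n$, $\hat\Sigma_{XY}=X^\top Y/n$ and

$$\hat\beta_\lambda=(\hat\Sigma+\lambda I)^{-1}\hat\Sigma_{XY}.$$

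This vector spans the leading generalized eigenspace of $(\hat\Sigma_{XY}\hat\Sigma_{YX},\hat\Sigma+\lambda I)$. The value $\lambda=0$ is allowed when $n\ge p$.

Fix $h,\ell\ge0$ and $N\in\{n,n+1\}$. Set $\sigma=1$, tie the covariance to the regression vector, and give the latter a prior:

$$\Sigma_\beta=(I+h\beta\beta^\top)^{-1},\qquad \pi_N(\beta)\propto(1+h\|\beta\|_2^2)^{-N/2}e^{-n\ell\|\beta\|_2^2/2}.\tag{2}$$

The prior is proper if $\ell>0$, or if $h>0$ and $N>p$. As a function of $\beta$, the density of $N$ independent $\mathcal N(0,\Sigma_\beta)$ vectors $x_i$ is proportional to

$$(1+h\|\beta\|_2^2)^{N/2}\exp\Big(-\frac h2\sum_i(x_i^\top\beta)^2\Big).$$

The first factor cancels against the prior. Put $M=(1+h)X^\top X+n\ell I$ and $\lambda=\ell/(1+h)$. For $N=n$, we obtain

$$\beta\mid X,Y\ \sim\ \mathcal N\big(\hat\beta_\lambda/(1+h),\,M^{-1}\big).\tag{3}$$

When $\ell=0$, this is the posterior under the $g$-prior of Zellner (1986), although (2) does not depend on the data.

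Now take $N=n+1$ and $h>0$, and let $x_0$ be an additional covariate vector. For any estimator $\hat\phi=\hat\phi(X,Y)$,

$$\mathbb E\big[\operatorname{sign}(x_0^\top\hat\phi)\,x_0^\top\beta\mid\beta,X,Y\big]=\sqrt{2/\pi}\,\|\beta\|_\Sigma\cos_\Sigma(\hat\phi,\beta).\tag{4}$$

The right side is bounded, since $\|\beta\|_\Sigma^2\le1/h$. Given $(X,Y,x_0)$, the vector $\beta$ is Gaussian with mean $(M+hx_0x_0^\top)^{-1}X^\top Y$. The Sherman–Morrison formula gives

$$\mathbb E[x_0^\top\beta\mid X,Y,x_0]=\frac{x_0^\top\hat\beta_\lambda}{(1+h)(1+hx_0^\top M^{-1}x_0)}.$$

Hence the expectation of (4) is maximal if and only if $x_0^\top\hat\phi$ and $x_0^\top\hat\beta_\lambda$ have the same sign almost surely. Since $(X,Y,x_0)$ has a positive density, this means that $\hat\phi$ is a positive multiple of $\hat\beta_\lambda$ almost everywhere. Taking $h=1$ and $\ell=2\lambda$ proves the following result.

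**THEOREM 1.** *Let $\lambda>0$, or let $\lambda=0$ and $n\ge p$. Suppose that $\mathbb E\cos_\Sigma(\hat\phi,\beta)\ge\mathbb E\cos_\Sigma(\hat\beta_\lambda,\beta)$ throughout $\mathcal M(p,\infty)$. Then $\hat\phi$ is almost surely a positive multiple of $\hat\beta_\lambda$.*

Under (2), $\|\beta\|_2$ concentrates as the dimension grows. The constants $h$ and $\ell$ can therefore be chosen to match a prescribed condition number and signal-to-noise ratio. This leads to the minimax bounds of the next section.

## 3. ESTIMATION IN PROPORTIONAL DIMENSIONS

The following estimator chooses a direction and then a magnitude. It uses neither $r$ nor $\kappa$.

**ALGORITHM 1.** Validated generalized eigenvector.

1. Set aside $m=\lceil n^{2/3}\rceil$ observations $(X^\circ,Y^\circ)$.
2. From the other observations, compute $\hat\beta_\lambda$ for $\lambda\in\{j/n:1\le j\le n^2\}$, and also for $\lambda=0$ if $p\le n-m$.
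3. Among these vectors, let $\hat\phi$ maximize $\langle X^\circ\phi,Y^\circ\rangle^2/\|X^\circ\phi\|_2^2$.
4. Compute $\hat\upsilon=\langle X^\circ\hat\phi,Y^\circ\rangle/\|X^\circ\hat\phi\|_2^2$.

**Output:** $\hat\beta=\hat\upsilon\hat\phi$.

### 3.1. The Exact Minimax Law

For $k\ge1$, let $T(\gamma,r,k)$ be the unique positive root of

$$rT^2+\big\{k^2(1+r)(1-\gamma)-2k+1\big\}T-\gamma k^2=0,\tag{5}$$

and set $T(\gamma,r,\infty)=\infty$.

**THEOREM 2.** *In model (1), let $p/n\to\gamma\in(0,\infty)$, and fix $r\in(0,\infty)$ and $\kappa\in[1,\infty]$. Put*

$$k=\min\{\kappa,\,1/(1-\gamma)_+\},\qquad T=T(\gamma,r,k).$$

*Then*

$$\mathcal C_n(p,r,\kappa)\to\frac1{\sqrt{1+T}},\qquad \mathcal R_n(r,\kappa)\to\frac{rT}{1+T},$$

*where the limits are $0$ and $r$ if $T=\infty$. Algorithm 1 attains both limits.*

Thus $T$ is the minimax squared tangent of the angle to $\beta$. There are two regimes.

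If $\gamma<1$ and $\kappa\ge1/(1-\gamma)$, then $T=T_0:=\gamma/\{r(1-\gamma)\}$, which is the value for least squares. Only the magnitude benefits from shrinkage. With $n=2p$, for example, a factor of two of uncertainty about $\Sigma$ removes every guaranteed first-order gain from regularizing the direction.

If $\kappa$ is finite and $\kappa(1-\gamma)<1$, the least favorable model calls for the penalty

$$\lambda_*=\frac{1-k(1-\gamma)}{k\{k(1+r)-1\}}.\tag{6}$$

It equals the usual $\gamma/r$ when $\kappa=1$, and it vanishes at the transition. For $\gamma<1$ the gain over least squares is strict, because the left side of (5) at $T_0$ equals $T_0\{1-k(1-\gamma)\}^2/(1-\gamma)>0$.

A known covariance reduces to $\kappa=1$ by whitening. Table 1 therefore shows the cost of not knowing $\Sigma$. As $\gamma\to\infty$, the guaranteed share of $R^2$ is divided by $\kappa^2$.

**TABLE 1.** Guaranteed share $1/(1+T)$ of the population $R^2$ when $r=1$

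| | $\kappa=1$ | $\kappa=2$ | $\kappa=5$ | $\kappa=\infty$ |
|---|---|---|---|---|
| $\gamma=1/2$ | 0.586 | 0.500 | 0.500 | 0.500 |
| $\gamma=1$ | 0.382 | 0.200 | 0.082 | 0 |
| $\gamma=2$ | 0.219 | 0.079 | 0.016 | 0 |

### 3.2. Portfolio Choice

Let $W_1,\dots,W_n$ be independent $\mathcal N(\theta,\Gamma)$ return vectors in $\mathbb R^p$. The Sharpe ratio of a portfolio $\phi$ is $\mathrm{SR}(\phi)=\phi^\top\theta/\|\phi\|_\Gamma$. Maximizing it is another generalized eigenvalue problem of rank one.

**COROLLARY 1.** *Let $p/n\to\gamma\in(0,\infty)$, $r>0$ and $S_*=r\{(1-\gamma)_+/(r+\gamma)\}^{1/2}$. For every $\epsilon>0$ and every sequence of portfolio rules $\hat\phi$, there are parameters with $\theta^\top\Gamma^{-1}\theta\in[r,r+\epsilon]$ along which*

$$\mathbb P\{\mathrm{SR}(\hat\phi)>S_*+\epsilon\}\to0.$$

*If $\gamma<1$, the Sharpe ratio of the plug-in rule tends to $S_*$ in probability whenever $\theta^\top\Gamma^{-1}\theta\to r$.*

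The plug-in limit is known (Ao, Li, and Zheng, 2019). The corollary shows that no rule can guarantee more without restrictions on $(\theta,\Gamma)$.

## 4. ESTIMATION UNDER SPARSITY

We now let $p/s\to\infty$. If $n$ exceeds a large multiple of $s\log(p/s)$, best subset selection keeps the correlation away from zero (Raskutti et al., 2011). We consider smaller samples. Define

$$a=\frac{nr}{\kappa(1+r)s},\qquad K=(p/s)^{1/8},\qquad f(z)=\int_0^z\min\{\sqrt a\cosh(\sqrt a\,u),K\}\,du.$$

The function $f$ is $\sinh(\sqrt a\,z)$, continued linearly in the tails. Hyperbolic weights of this kind are familiar from sparse Gaussian sequence models (Ingster and Suslina, 2003).

**ALGORITHM 2.** Hyperbolic marginal regression.

1. Let $\hat\sigma_j^2$ be the mean square of covariate $j$ over the first $n_0=\lceil(s\log^3p)^{1/2}\rceil$ observations, projected onto $[1/\kappa,1]$.
2. From the remaining observations $(X',Y')$, compute $Z=X'^\top Y'/\|Y'\|_2$.

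**Output:** $\hat\phi_j=f(Z_j/\hat\sigma_j)$ for $1\le j\le p$.

**THEOREM 3.** *Fix $r\in(0,\infty)$ and $\kappa\in[1,\infty)$. There is $c_0=c_0(r,\kappa)>0$ such that, if $p/s\to\infty$, $\log^3p=o(s)$ and $s\le n\le c_0s\log(p/s)$, then*

$$\mathcal C_n(s,r,\kappa)=(1+o(1))\left\{\frac{s}{\kappa p}\,\sinh\left(\frac{nr}{\kappa(1+r)s}\right)\right\}^{1/2}.$$

*Algorithm 2 attains this value.*

The attainable correlation thus grows exponentially in $n/s$ while it is still small. Uncertainty about $\Sigma$ enters twice: it divides the effective sample size by $\kappa$, and it divides the squared correlation by $\kappa$ again. Algorithm 2 selects no variables and takes $O(np)$ operations. In this range, a search over subsets cannot improve even the constant.

## 5. CONCLUSION

In both regimes studied here, the hardest design has the largest permitted variance in every direction except that of $\beta$. This yields exact minimax laws when neither matrix of the generalized eigenvalue problem is known.

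The lower bounds hold for any larger model containing (1). The matching upper bounds are proved only for Gaussian data. Algorithm 2 requires $s$, $r$ and $\kappa$. We have not determined the exact value when $n/\{s\log(p/s)\}$ is a constant larger than $c_0$, or when $s$, $p-s$ and $n$ are all of the same order.

## REFERENCES

Ao, M., Li, Y., & Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies*, 32, 2890–2919.

Buhai, R.-D., Ding, J., & Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. In *Conference on Learning Theory*.

Dicker, L. H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electronic Journal of Statistics*, 7, 1806–1834.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22, 1–37.

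Dobriban, E., & Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 46, 247–279.

Guo, Y., Ghosh, S., Weng, H., & Maleki, A. (2024). *A note on the minimax risk of sparse linear regression*. arXiv:2405.05344.

Hastie, T., Montanari, A., Rosset, S., & Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50, 949–986.

Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. Springer.

James, W., & Stein, C. (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium* (Vol. 1, pp. 361–379).

Kelner, J., Koehler, F., Meka, R., & Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In *Conference on Learning Theory*.

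Kiefer, J., & Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Annals of Mathematical Statistics*, 36, 747–770.

Luneau, C., Barbier, J., & Macris, N. (2020). *Information theoretic limits of learning a sparse rule*. arXiv:2006.11313.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4, Article 15.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50, 2157–2178.

Raskutti, G., Wainwright, M. J., & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 6976–6994.

Reeves, G., Xu, J., & Zadik, I. (2019). *The all-or-nothing phenomenon in sparse linear regression*. arXiv:1903.05046.

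Rubio, F., & Mestre, X. (2011). Spectral convergence for a general class of random matrices. *Statistics & Probability Letters*, 81, 592–602.

Sauvenier, M., & Van Bellegem, S. (2026). Direction identification and minimax estimation in high-dimensional sparse regression via a generalized eigenvalue approach. *Econometric Theory*. doi:10.1017/S0266466626100334.

Zdeborová, L., & Krzakala, F. (2016). Statistical physics of inference: Thresholds and algorithms. *Advances in Physics*, 65, 453–552.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian inference and decision techniques* (pp. 233–243). North-Holland.

## A. APPENDIX

The positive constants $c$ and $C$ may depend on $r$ and $\kappa$, and may change from line to line. We write $\tan_\Sigma^2=\cos_\Sigma^{-2}-1$.

Both lower bounds use the following identity. If $v$ and $\phi$ are unit vectors and $\Sigma=I-(1-1/k)vv^\top$, then

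$$\cos_\Sigma(\phi,v)=\Psi_k(\phi^\top v),\qquad \Psi_k(t)=\frac{t}{\sqrt{k-(k-1)t^2}}.\tag{A.1}$$

The function $\Psi_k(t)$ is odd and increasing in $t$, and continuous in $(k,t)\in[1,\infty)\times[-1,1]$.

### A.1. Lemmas

The first lemma is a form of the known risk formula for ridge regression (Hastie et al., 2022). We derive it from a resolvent limit.

**LEMMA A1.** *Let $p/n\to\gamma\in(0,\infty)$. Consider deterministic sequences with $cI\preceq\Sigma\preceq I$, $\|\beta\|_\Sigma=1$, $\sigma$ bounded, and $\lambda$ in a compact subset of $(0,\infty)$. Let $\mu>0$ solve*

$$\lambda=\mu\{1-n^{-1}\operatorname{tr}\Sigma(\Sigma+\mu I)^{-1}\}.\tag{A.2}$$

*Put $D=n^{-1}\operatorname{tr}\Sigma^2(\Sigma+\mu I)^{-2}$ and $z_j=\mu^j\beta^\top\Sigma(\Sigma+\mu I)^{-j}\beta$ for $j=1,2$. Then $\cos_\Sigma(\hat\beta_\lambda,\beta)>0$ with probability tending to one, and*

$$\tan^2_\Sigma(\hat\beta_\lambda,\beta)=\frac{z_2-z_1^2+D(z_1^2+\sigma^2)}{(1-D)(1-z_1)^2}+o_p(1).\tag{A.3}$$

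**Proof.** We use the following case of Theorem 1 of Rubio and Mestre (2011). Let $A$ be deterministic and symmetric, with spectrum in a fixed compact subset of $(0,\infty)$. Let $\delta\in(0,1)$ solve $1/\delta=1+n^{-1}\operatorname{tr}\Sigma(\delta\Sigma+A)^{-1}$. Then, for deterministic $\Theta$ of bounded nuclear norm,

$$\operatorname{tr}\Theta(\hat\Sigma+A)^{-1}-\operatorname{tr}\Theta(\delta\Sigma+A)^{-1}=o_p(1).\tag{A.4}$$

Take $A=\lambda I+u\Sigma$ with $u\in[0,1]$. Then $\delta(0)=\lambda/\mu$, and $\delta(u)$ is bounded away from zero. Implicit differentiation gives $\delta'=(1+\delta')D(u)$, where

$$D(u)=n^{-1}\operatorname{tr}\big[\{\delta\Sigma(\delta\Sigma+A)^{-1}\}^2\big]\le1-\delta,\qquad D(0)=D.$$

Both traces in (A.4) therefore have uniformly bounded second derivatives in $u$. Consequently, the difference of their derivatives at zero is also $o_p(1)$. With $Q=(\hat\Sigma+\lambda I)^{-1}$, this reads

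$$\lambda^2\operatorname{tr}\Theta Q\Sigma Q=\frac{\mu^2\operatorname{tr}\Theta\Sigma(\Sigma+\mu I)^{-2}}{1-D}+o_p(1).\tag{A.5}$$

Now $\hat\beta_\lambda-\beta=-\lambda Q\beta+QX^\top U/n$. Given $X$, the second term is centered. Its expected squared $\Sigma$-norm is $\sigma^2n^{-1}(\operatorname{tr}\Sigma Q-\lambda\operatorname{tr}Q\Sigma Q)$. By (A.4) and (A.5), with $\delta=\lambda/\mu$, this equals

$$\frac{\sigma^2}{\delta}\Big(1-\delta-\frac{1-\delta-D}{1-D}\Big)+o_p(1)=\frac{\sigma^2D}{1-D}+o_p(1).$$

The map $U\mapsto\hat\beta_\lambda$ is $(n\lambda)^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality, any 1-Lipschitz function of $\hat\beta_\lambda$ has conditional variance $O(1/n)$. Applying (A.4) and (A.5) to the term $-\lambda Q\beta$, we obtain

$$\beta^\top\Sigma(\hat\beta_\lambda-\beta)=-z_1+o_p(1),\qquad \|\hat\beta_\lambda-\beta\|_\Sigma^2=\frac{z_2+\sigma^2D}{1-D}+o_p(1).$$

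Since $\mu\le\lambda+p/n$, the number $1-z_1$ is bounded away from zero. Decomposing $\hat\beta_\lambda$ along $\beta$ and its $\Sigma$-orthogonal complement gives (A.3). □

**LEMMA A2.** *Let $1\le k<\infty$ and $k(1-\gamma)<1$. Let $\lambda_*$ be given by (6), and let $\mu_*>0$ solve $\lambda_*=\mu\{1-\gamma/(1+\mu)\}$. Then*

$$T(\gamma,r,k)=\frac{\gamma\{k^2\mu_*^2+(1+k\mu_*)^2/r\}}{(1+\mu_*)^2-\gamma}.$$

**Proof.** Put $A=k^2(1+r)$, $P(\mu)=1+2k\mu+A\mu^2$ and $S(\mu)=(1+\mu)^2-\gamma$. Since $\lambda_*>0$, we have $1+\mu_*>\gamma$, and so $S(\mu_*)>0$. Expanding gives

$$\tfrac12(P'S-PS')=(A-k)\{\mu^2+(1-\gamma-\lambda_*)\mu-\lambda_*\},$$

which vanishes at $\mu_*$. Let $F=P(\mu_*)/S(\mu_*)>0$. The polynomial $P-FS$ and its derivative both vanish at $\mu_*$, so its discriminant is zero:

$$(k-F)^2=(A-F)\{1-(1-\gamma)F\}.$$

This is (5) for $T=\gamma F/r$. □

### A.2. Proof of Theorem 2

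#### A.2.1. Lower Bound

**PROPOSITION A1.** *In the setting of Theorem 2, let $\hat\phi$ be any sequence of estimators and let $0<\epsilon<r$. There are parameters in $\mathcal M(p,\kappa)$ with $\mathrm{snr}\in[r,r+\epsilon]$ along which*

$$\mathbb P\{\cos_\Sigma^2(\hat\phi,\beta)>(1+T)^{-1}+\epsilon\}\to0.$$

*The same holds with $\mathrm{snr}\in[r-\epsilon,r]$.*

**Proof.** We may assume $\|\hat\phi\|_2=1$. Choose $r'$ in the interior of the required interval. Choose $k'\in(1,k)$ if $k>1$, and $k'=1$ otherwise. Put $T'=T(\gamma,r',k')$. With $(r',k')$ close enough to $(r,k)$,

$$(1+T')^{-1}<(1+T)^{-1}+\epsilon.$$

For finite $k$ this follows from continuity. If $k=\infty$, then $\gamma\ge1$, and (5) gives $T'\ge k'\sqrt{\gamma/r'}$.

Use the prior (2) with

$$N=n,\qquad h=\frac{k'-1}{r'k'},\qquad \ell=\frac{1-k'(1-\gamma)}{r'k'^2}>0.$$

The density of $u=\log\|\beta\|_2^2$ is proportional to $e^{n\psi_n(u)/2}$, where

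$$\psi_n(u)=(p/n)u-\log(1+he^u)-\ell e^u.$$

These concave functions converge locally uniformly to a strictly concave function, whose derivative vanishes at $e^u=r'k'$. Hence $\|\beta\|_2^2\to r'k'$ in probability.

Put $k_\beta=1+h\|\beta\|_2^2$. The matrix $\Sigma_\beta$ has eigenvalue $1/k_\beta$ along $\beta$ and eigenvalue one elsewhere. In probability, $k_\beta\to k'$ and $\mathrm{snr}=\|\beta\|_2^2/k_\beta\to r'$. The required parameter set therefore has prior probability tending to one.

Let $\bar\beta$ be the posterior mean in (3), and let $\bar\phi=\bar\beta/\|\bar\beta\|_2$. Because $M\succeq n\ell I$, every data-dependent unit vector $\phi$ satisfies $\mathbb E\{\phi^\top(\beta-\bar\beta)\}^2\le1/(n\ell)$. Applying this to $\hat\phi$ and $\bar\phi$ gives

$$|\hat\phi^\top\beta|\le\|\bar\beta\|_2+o_p(1)=\bar\phi^\top\beta+o_p(1).$$

By (A.1),

$$|\cos_\Sigma(\hat\phi,\beta)|\le\cos_\Sigma(\hat\beta_\lambda,\beta)+o_p(1),\qquad\lambda=\ell/(1+h).$$

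This $\lambda$ is (6) evaluated at $(r',k')$.

Lemma A1 holds along every deterministic sequence. It therefore applies conditionally on $\beta$, after dividing $(\beta,\sigma)$ by $\|\beta\|_\Sigma$. As $\Sigma_\beta-I$ has rank at most one, $\mu\to\mu_*$ and $D\to\gamma/(1+\mu_*)^2$. As $\beta$ is an eigenvector, $z_2=z_1^2$ and $z_1/(1-z_1)=k_\beta\mu$. Lemma A2 now gives $\tan_\Sigma^2(\hat\beta_\lambda,\beta)\to T'$ in probability.

The probability in the proposition thus tends to zero on average over the prior restricted to the required set. It must then do so along some sequence in that set. □

The proposition gives $\limsup\mathcal C_n\le(1+T)^{-1/2}$. It also gives $\liminf\mathcal R_n\ge rT/(1+T)$, because

$$\|\hat\beta-\beta\|_\Sigma^2\ge\|\beta\|_\Sigma^2\{1-\cos_\Sigma^2(\hat\beta,\beta)\}.$$

#### A.2.2. Upper Bound

*Step 1: a good candidate exists.* Suppose $k<\infty$. Take any parameter sequence in $\mathcal M(p,\kappa)$, scaled so that $\|\beta\|_\Sigma=1$, with $\sigma$ bounded. We show that some candidate $\phi$ of Algorithm 1 satisfies

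$$\tan_\Sigma^2(\phi,\beta)\le T\max\{1,r\sigma^2\}+o_p(1).\tag{A.6}$$

The training sample has size $n'=n-m\sim n$.

Suppose first that $\gamma<1$ and $\kappa\ge1/(1-\gamma)$. The vector $\Sigma^{1/2}(\hat\beta_0-\beta)$ is spherically symmetric. Its squared norm is distributed as $\sigma^2\chi_p^2/\chi^2_{n'-p+1}$, with independent numerator and denominator. Hence $\tan_\Sigma^2(\hat\beta_0,\beta)=\sigma^2\gamma/(1-\gamma)+o_p(1)$, which implies (A.6).

Otherwise $k=\kappa$ and $\kappa-1<\gamma\kappa$. Set $\mu=\mu_*$, and define $\lambda$ from (A.2) with $n'$ in place of $n$. Since $\Sigma\preceq I$,

$$\lambda_*+o(1)\le\lambda\le\mu,\qquad D\le\bar D+o(1),\qquad\text{where }\bar D=\frac{\gamma}{(1+\mu)^2}<1.$$

Rounding $\lambda$ to the grid changes $\hat\beta_\lambda$ by a relative amount $O(1/n)$, so it does not affect (A.3).

The numbers $z_1,z_2$ are the first two moments of a distribution on $[\zeta_-,\zeta_+]$, where $\zeta_-=\mu/(1+\mu)$ and $\zeta_+=\kappa\mu/(1+\kappa\mu)$. Thus $z_2-z_1^2\le(\zeta_+-z_1)(z_1-\zeta_-)$. In terms of $x=z_1/(1-z_1)\in[\mu,\kappa\mu]$,

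$$\frac{z_2-z_1^2}{(1-z_1)^2}\le\frac{(\kappa\mu-x)(x-\mu)}{(1+\kappa\mu)(1+\mu)}\le\bar D(\kappa^2\mu^2-x^2).$$

The last inequality uses $x-\mu\le(\kappa-1)\mu\le\gamma\kappa\mu$.

The fraction in (A.3) increases with $D$, and $1/(1-z_1)=1+x\le1+\kappa\mu$. It is therefore at most

$$\frac{\bar D}{1-\bar D}\big\{\kappa^2\mu^2+\sigma^2(1+\kappa\mu)^2\big\}+o(1).$$

Lemma A2 gives (A.6).

*Step 2: validation finds it.* Condition on the training sample. Scale every candidate so that $\|\phi\|_\Sigma=1$, which leaves the output unchanged. Let $v_Y=\sigma^2+\|\beta\|_\Sigma^2$. Bernstein's inequality and a union bound give, uniformly over the candidates,

$$m^{-1}\|X^\circ\phi\|_2^2=1+o_p(1),\qquad m^{-1}\langle X^\circ\phi,Y^\circ\rangle=\phi^\top\Sigma\beta+o_p(\sqrt{v_Y}).$$

Let $c_*$ be the largest value of $|\cos_\Sigma(\phi,\beta)|$ among the candidates. It follows that

$$\|\hat\beta-\beta\|_\Sigma^2=\|\beta\|_\Sigma^2(1-c_*^2)+o_p(v_Y).\tag{A.7}$$

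If $\mathrm{snr}\ge r$, it also follows that $\cos_\Sigma(\hat\beta,\beta)\ge c_*-o_p(1)$. By (A.6), $c_*\ge(1+T)^{-1/2}-o_p(1)$, a bound that is trivial when $T=\infty$. This proves the claim for $\mathcal C_n$.

If $\mathrm{snr}\le r$, pass to a subsequence along which $\mathrm{snr}\to r'$. When $r'>0$ and $T<\infty$, (A.6) and (A.7) bound the loss $\|\hat\beta-\beta\|_\Sigma^2/\sigma^2$ by

$$\frac{r'rT}{r'+rT}+o_p(1)\le\frac{rT}{1+T}+o_p(1).$$

When $r'=0$ or $T=\infty$, the bound $r'+o_p(1)$ from (A.7) suffices.

It remains to take expectations. We have $\|\hat\beta\|_\Sigma^2\le\|Y^\circ\|_2^2/\min_\phi\|X^\circ\phi\|_2^2$, and

$$\mathbb E\big(\min_\phi\|X^\circ\phi\|_2^2/m\big)^{-4}\le16+(n^2+1)\,\mathbb E\big[(\chi_m^2/m)^{-4}\mathbf 1\{\chi_m^2<m/2\}\big]=O(1).$$

By the Cauchy–Schwarz inequality, the loss is bounded in $L_2$, and hence uniformly integrable. □

### A.3. Proof of Corollary 1

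Given regression parameters, put $\theta=\Sigma\beta/\sqrt{v_Y}$, $\Gamma=\Sigma-\theta\theta^\top$ and $\varrho^2=\mathrm{snr}/(1+\mathrm{snr})$. Every pair with $\theta\ne0$ and $\Gamma$ positive definite arises in this way. Moreover,

$$\theta^\top\Gamma^{-1}\theta=\mathrm{snr},\qquad \mathrm{SR}(\phi)=\frac{\varrho\cos_\Sigma(\phi,\beta)}{\{1-\varrho^2\cos^2_\Sigma(\phi,\beta)\}^{1/2}}.$$

Take $\kappa=\infty$. At $\mathrm{snr}=r$ and $\cos_\Sigma=(1+T)^{-1/2}$, the last expression equals $S_*$.

Choose an orthogonal matrix $O(Y)$ that maps $Y/\|Y\|_2$ to $\mathbf 1/\sqrt n$, and set $W=O(Y)X$. Given $Y$, the rows of $W$ are independent $\mathcal N(t\theta,\Gamma)$ vectors, with $t=\|Y\|_2/\sqrt{nv_Y}$. Call this law $P_t$. For any event $E$, the Cauchy–Schwarz inequality gives

$$P_1(E)^2\le e^{n(t-1)^2\mathrm{snr}}P_t(E).$$

The event $|t-1|\le n^{-1/2}$ has probability bounded away from zero. So, for bounded snr, events for $W$ whose probability vanishes in the regression model also have vanishing probability under $P_1$.

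The first claim follows by applying Proposition A1 to $\hat\phi(W)$. The second follows from the least squares limit in Section A.2.2, because the plug-in rule computed from $W$ is a positive multiple of $\hat\beta_0$. □

### A.4. Proof of Theorem 3

Put $b^2=r/\{\kappa(1+r)\}$ and $L=\lfloor p/s\rfloor$. Then $b^2\le a=nb^2/s\le c_0\log(p/s)$. We take $c_0<1/64$, so that $e^{8a}=o(K)$, and reduce $c_0$ further where indicated. All statements are for large $n$.

#### A.4.1. The Guarantee of Algorithm 2

Fix parameters with $\mathrm{snr}\ge r$. Let $w=\Sigma\beta/\|\beta\|_\Sigma$ and $y=Y'/\sqrt{v_Y}$, and let $\varrho$ be as in Section A.3. Let $S$ be a set of size $s$ containing the support of $\beta$. Then $\|w\|_2\le1$. Also $\|w_S\|_2^2\ge1/\kappa$, because

$$\|\beta\|_\Sigma=\beta_S^\top w_S\le\sqrt\kappa\,\|\beta\|_\Sigma\|w_S\|_2.$$

With probability $1-O(1/p)$,

$$\max_j|\Sigma_{jj}/\hat\sigma_j^2-1|\le\epsilon_n,\qquad \big|\|y\|_2^2/n-1\big|\le\epsilon_n,$$

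where $\epsilon_n=C\{(\log p/n_0)^{1/2}+n_0/n\}$ satisfies $a\epsilon_n\to0$. The exceptional event contributes $O(1/p)$ to the expected cosine, which is negligible. We condition on values of $Y'$ and $(\hat\sigma_j)$ outside it. Then

$$Z\sim\mathcal N(\nu,\Gamma),\qquad \nu=\varrho\|y\|_2w,\qquad\Gamma=\Sigma-\varrho^2ww^\top\preceq I.$$

Write $\cos_\Sigma(\hat\phi,\beta)=\mathsf N/\mathsf D$, with $\mathsf N=w^\top\hat\phi$ and $\mathsf D=\|\hat\phi\|_\Sigma$.

*Step 1: the numerator.* Let $\tau_j^2=\Gamma_{jj}/\hat\sigma_j^2$ and $f_j(x)=\mathbb Ef(x+\tau_j\xi)$, where $\xi\sim\mathcal N(0,1)$. The derivative $f'$ is positive, even and nondecreasing in $|z|$. Hence $f_j$ is odd and increasing. On $[0,\infty)$ it is convex and at least $f/2$. Since $\hat\sigma_j\le1$,

$$\mathbb E\mathsf N=\sum_jw_jf_j(\nu_j/\hat\sigma_j)\ge\frac1{\varrho\|y\|_2}\sum_{j\in S}|\nu_j|f_j(|\nu_j|).\tag{A.8}$$

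The function $H(u)=\sqrt u\sinh\sqrt{au}$ has a power series with nonnegative coefficients, so it is convex. Direct calculation gives

$$H'(a)\le\sqrt a\cosh a,\qquad H(a)\le aH'(a)\le(1+a)H(a).$$

We claim that, at $x=|\nu_j|$ and uniformly in $j$,

$$xf_j(x)\ge(1-o(1))\,e^{a/2}\min\{H(x^2),H'(a)x^2\}.\tag{A.9}$$

Let $z_K=a^{-1/2}\log(2K/\sqrt a)\le C\log p$. Beyond this point $f'=K$. If $x\ge2z_K$, then $f_j(x)\ge Kx/4$, which gives (A.9).

Suppose $x<2z_K$. Then $|\tau_j^2-1|\le\epsilon_n+C\log^2p/n$, so $a|\tau_j^2-1|\to0$. For $0\le u\le2\sqrt a$, put $G=\sqrt a\cosh\{\sqrt a(u+\tau_j\xi)\}$. Then

$$\mathbb EG=\sqrt a\,e^{a\tau_j^2/2}\cosh(\sqrt a\,u),\qquad\mathbb EG^2\le Cae^{6a}.$$

From $\min(G,K)\ge G-G^2/K$ we get $f_j'(u)\ge(1-o(1))\mathbb EG$. Integrating proves (A.9) for $x\le2\sqrt a$. For larger $x$, convexity gives

$$\frac{f_j(x)}x\ge\frac{f_j(2\sqrt a)}{2\sqrt a}\ge(1-o(1))e^{a/2}\frac{\sinh 2a}{2\sqrt a}\ge(1-o(1))e^{a/2}H'(a).$$

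This proves (A.9).

Both terms of the minimum in (A.9) are at least the tangent value $H(a)+H'(a)(x^2-a)$. Define $t>0$ by $t^2=\varrho^2\|y\|_2^2/(\kappa sa)$. Then $t^2\ge1-\epsilon_n$ and $\|\nu_S\|_2^2\ge sat^2$. The tangent values therefore sum over $S$ to at least

$$s\{H(a)+aH'(a)(t^2-1)\}\ge(1-o(1))\,stH(a).$$

Here we used the lower bound on $aH'(a)$ if $t\ge1$, and the upper bound if $t<1$. Substituting in (A.8) gives

$$\mathbb E\mathsf N\ge(1-o(1))\sqrt{s/\kappa}\;e^{a/2}\sinh a.\tag{A.10}$$

*Step 2: the denominator.* The map $Z\mapsto\hat\phi$ is odd and $\sqrt\kappa K$-Lipschitz. Also, $|f(z)|\le\sinh(\sqrt a|z|)$, $\tau_j^2\le1+\epsilon_n$ and $K^2n=o(p)$. Therefore

$$d:=\mathbb E\mathsf D\le\Big\{\sum_j\frac{e^{2a\tau_j^2}-1}2\Big\}^{1/2}+CK\sqrt n\le(1+o(1))(pe^a\sinh a)^{1/2}.\tag{A.11}$$

Oddness and the Lipschitz bound give $|\mathbb E\mathsf N|\le CK\sqrt n$. By the Poincaré inequality, $\mathsf N$ and $\mathsf D$ have variances at most $\kappa K^2$. Since $|f(z)|\ge\sqrt a|z|$ and $\operatorname{tr}\Gamma\ge p/\kappa-1$, we have $\mathbb E\mathsf D^2\ge cp$, and hence $d\ge c\sqrt p$.

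*Step 3: the ratio.* We have

$$d\cos_\Sigma=\mathsf N-(\mathsf D-d)\cos_\Sigma.$$

As $|\cos_\Sigma|\le1$, this identity first gives $\mathbb E\cos_\Sigma^2\le CK^2n/p$. By the Cauchy–Schwarz inequality, it then gives

$$|d\,\mathbb E\cos_\Sigma-\mathbb E\mathsf N|\le CK^2\sqrt{n/p}\to0.$$

Together with (A.10) and (A.11), this yields $\mathbb E\cos_\Sigma\ge(1-o(1))\{s\sinh(a)/(\kappa p)\}^{1/2}$, uniformly over the parameters.

#### A.4.2. The Prior and Its Posterior Overlap

Fix $s$ disjoint blocks of $L$ coordinates. Independently in each block $i$, draw a uniform position $J_i$ and a uniform sign $\zeta_i$. With $e_j$ the coordinate vectors, set

$$v=s^{-1/2}\sum_{i=1}^s\zeta_ie_{J_i},\qquad\Sigma=I-(1-1/\kappa)vv^\top,\qquad\beta=\sqrt{r\kappa}\,v,\qquad\sigma=1.$$

These parameters lie in $\mathcal M(s,\kappa)$ and have $\mathrm{snr}=r$. From now on, $y=Y/\sqrt{1+r}$ and $\omega=1-1/\{\kappa(1+r)\}\in(0,1)$. The vector $y\sim\mathcal N(0,I_n)$ is independent of $v$. Given $(y,v)$, the rows of $X$ are independent $\mathcal N(by_iv,I-\omega vv^\top)$ vectors.

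We consider two experiments. The *full* experiment keeps all the data, and we set $s'=s$. The *reduced* experiment deletes the columns of the first block, and we set $s'=s-1$. In either one, let $\tilde X$ be the retained design, and write the retained part of $v$ as $\alpha w$, with $\alpha^2=s'/s$ and $\|w\|_2=1$. The rows of $\tilde X$ are conditionally $\mathcal N(b\alpha y_iw,I-\omega\alpha^2ww^\top)$. Thus

$$\varepsilon_w:=\tilde Xw-b\alpha y\sim\mathcal N\big(0,(1-\omega\alpha^2)I_n\big),$$

independently of $(y,w)$.

Let $w'$ be drawn from the posterior given $(y,\tilde X)$. Then $w$ and $w'$ are conditionally independent and identically distributed. Let $B$ be the number of blocks in which they have the same position, so that $|w^\top w'|\le B/s'$.

**LEMMA A3.** *If $c_0$ is small enough, then in both experiments and for every fixed $\delta\in(0,1/2)$,*

$$\mathbb P\{B>\delta s'\ \text{ or }\ |\varepsilon_w^\top\varepsilon_{w'}|>\delta s\}\le p^{-2}.$$

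**Proof.** Under a reference law $\mathbb Q$, let $y$ and $\tilde X$ have independent standard normal entries, and let $w,w'$ be independent prior draws. With $u=\tilde Xw$, the likelihood ratio of the data is

$$\Lambda_w=(1-\omega\alpha^2)^{-n/2}\exp\Big\{\frac{\|u\|_2^2}2-\frac{\|u-b\alpha y\|_2^2}{2(1-\omega\alpha^2)}\Big\}.$$

Let $\bar\Lambda$ be its prior average. The law of $(w,w',y,\tilde X)$ has density $\Lambda_w\Lambda_{w'}/\bar\Lambda$ with respect to $\mathbb Q$, and $\mathbb P(\bar\Lambda\le t)\le t$. Splitting on $\{\bar\Lambda\le t\}$ and optimizing over $t$ gives, for every event $E$,

$$\mathbb P(E)\le2\{\mathbb E_{\mathbb Q}\Lambda_w\Lambda_{w'}\mathbf 1_E\}^{1/2}.\tag{A.12}$$

Let $u'=\tilde Xw'$ and $\mathcal G=\{\|u\|_2^2\le2n,\ \|u'\|_2^2\le2n\}$. Under $\mathbb P$, each of $u$ and $u'$ has independent centered normal entries of variance $1-\alpha^2(1-1/\kappa)\le1$. Hence $\mathbb P(\mathcal G^c)\le2e^{-cn}$.

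Fix $w,w'$ and put $q=w^\top w'$. Suppose $|q|\le1/2$. Under $\mathbb Q$, the density of $(u,u')$ relative to two independent standard normal vectors is

$$(1-q^2)^{-n/2}\exp\frac{2q\,u^\top u'-q^2(\|u\|_2^2+\|u'\|_2^2)}{2(1-q^2)}.$$

On $\mathcal G$, this is at most $e^{3n|q|}$. So on $\mathcal G$, the measure induced by $\Lambda_w\Lambda_{w'}\,d\mathbb Q$ on $(y,u,u')$ is at most $e^{3n|q|}$ times a probability law under which $\varepsilon_w$ and $\varepsilon_{w'}$ are independent $\mathcal N(0,(1-\omega\alpha^2)I_n)$ vectors. Under that law, Bernstein's inequality bounds the probability of $|\varepsilon_w^\top\varepsilon_{w'}|>\delta s$ by $2e^{-c\delta^2s^2/n}$.

If $|q|>1/2$, we use $\Lambda_w\le e^{Cn}$ on $\mathcal G$. The total mass of $\mathcal G$ is then at most $e^{2Cn|q|}$.

For small $c_0$, both $e^{3n|q|}$ and $e^{2Cn|q|}$ are at most $L^{B/2}$. Under $\mathbb Q$, $B$ is binomial with parameters $(s',1/L)$, so

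$$\mathbb E_{\mathbb Q}L^B\le2^s,\qquad\mathbb E_{\mathbb Q}L^{B/2}\le e^{s/\sqrt L}.$$

For the event $E$ of the lemma, we conclude that

$$\mathbb E_{\mathbb Q}\Lambda_w\Lambda_{w'}\mathbf 1_{E\cap\mathcal G}\le2^sL^{-\delta s'/2}+2\exp\big(s/\sqrt L-c\delta^2s^2/n\big).$$

Since $s^2/n\ge s/\log L$ and $\log^3p=o(s)$, this is smaller than any fixed power of $1/p$. Now apply (A.12) to $E\cap\mathcal G$. □

#### A.4.3. The Bound for an Arbitrary Estimator

*Step 1: restore the first block.* We use the notation of the reduced experiment. The pair $(J_1,\zeta_1)$ is independent of $(w,y,\tilde X)$. Given all these variables, Gaussian conditioning shows that column $J_1$ has law $\mathcal N(\zeta_1m_w,(1-\eta)I_n)$, where

$$m_w=\frac1{\sqrt s}\Big(by-\frac{\omega\alpha}{1-\omega\alpha^2}\varepsilon_w\Big),\qquad\eta=\frac{\omega}{s(1-\omega\alpha^2)}.$$

The other columns of the block are independent standard normal vectors.

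Let $\ell_\pm$ be the density of $\mathcal N(\pm m_w,(1-\eta)I_n)$ relative to $\mathcal N(0,I_n)$, averaged over the reduced posterior of $w$. Put $g_\pm=(\ell_+\pm\ell_-)/2$, so that $|g_-|\le g_+$.

Denote the columns of the first block by $G_1,\dots,G_L$. Let $\mathbb E_0$ integrate them as independent standard normal vectors, with the reduced data fixed. Their actual conditional density relative to this law is $L^{-1}\sum_jg_+(G_j)$. Moreover,

$$\mathbb P(J_1=j\mid X,Y)=\frac{g_+(G_j)}{\sum_ig_+(G_i)},\qquad\mathbb E[\zeta_1\mathbf 1\{J_1=j\}\mid X,Y]=\frac{g_-(G_j)}{\sum_ig_+(G_i)}.$$

Define

$$A_\pm=\mathbb E\,\mathbb E_0\frac{g_\pm(G_1)^2}{\sum_jg_+(G_j)}.$$

By symmetry among columns and among blocks,

$$\mathbb E\|\mathbb E[v\mid X,Y]\|_2^2=A_-,\qquad\mathbb E(B/s)=A_+,\tag{A.13}$$

where $B$ refers to the full experiment.

*Step 2: second moments.* For $m,m'\in\mathbb R^n$, the product of the relative densities of $\mathcal N(m,(1-\eta)I_n)$ and $\mathcal N(m',(1-\eta)I_n)$ has standard normal expectation

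$$(1-\eta^2)^{-n/2}\exp\frac{m^\top m'-\eta(\|m\|_2^2+\|m'\|_2^2)/2}{1-\eta^2}.$$

Here $n\eta^2\to0$. Put $\Delta=|m_w^\top m_{w'}|/(1-\eta^2)$ and $V_\pm=\mathbb E_0g_\pm(G_1)^2$. It follows that

$$V_-\le(1+o(1))\,\mathbb E[\sinh\Delta\mid y,\tilde X],\qquad V_+\le(1+o(1))\,\mathbb E[\cosh\Delta\mid y,\tilde X].$$

Each of $m_w$ and $m_{w'}$ has independent centered normal entries of variance at most $C/s$. For small $c_0$, the Cauchy–Schwarz inequality therefore gives

$$\mathbb Ee^{2\Delta}\le\mathbb Ee^{4\|m_w\|_2^2}\le e^{Cn/s}\le\sqrt L.\tag{A.14}$$

By Bernstein's inequality, each of $|\|y\|_2^2-n|$, $|y^\top\varepsilon_w|$ and $|y^\top\varepsilon_{w'}|$ is at most $\delta s$ outside an event of probability $p^{-2}$. With Lemma A3, this gives $\Delta\le a+C\delta$ outside an event of probability $4p^{-2}$. By (A.14), that event contributes $o(1)$ to $\mathbb Ee^\Delta$. Since $a\ge b^2$ and $\delta$ is arbitrary,

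$$\mathbb EV_-\le(1+o(1))\sinh a,\qquad\mathbb EV_+\le C\sinh a,\qquad\mathbb EV_+^2\le C\sqrt L.\tag{A.15}$$

*Step 3: the normalizing sum.* Under $\mathbb E_0$, the variables $g_+(G_j)$ are independent and nonnegative, with mean one and second moment $V_+$. The lower-tail inequality for such sums (Maurer, 2003) gives

$$\mathbb P_0\Big\{\sum_{j\ge2}g_+(G_j)<(1-\delta)(L-1)\Big\}\le\exp\Big\{-\frac{\delta^2(L-1)}{2V_+}\Big\}\le\frac{4V_+^2}{\delta^4(L-1)^2}.$$

On this event, we bound the ratio defining $A_\pm$ by $g_+(G_1)$, which has mean one and is independent of the event. Hence

$$A_\pm\le\frac{\mathbb EV_\pm}{(1-\delta)(L-1)}+\frac{4\,\mathbb EV_+^2}{\delta^4(L-1)^2}.$$

By (A.15),

$$A_-\le(1+o(1))\frac{\sinh a}L,\qquad A_+\le\frac{C\sinh a}L.\tag{A.16}$$

*Step 4: conclusion.* Let $\hat\phi$ be any estimator, normalized to unit length when nonzero, and put $t=\hat\phi^\top v$. By (A.13), $\mathbb Et\le\sqrt{A_-}$. Let $v'$ be a draw from the full posterior. By Lemma A3 and (A.13),

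$$(\mathbb Et^2)^2\le\mathbb E\|\mathbb E[vv^\top\mid X,Y]\|_F^2=\mathbb E(v^\top v')^2\le\delta A_++p^{-2}.$$

As $\delta$ is arbitrary, (A.16) gives $\mathbb Et^2=o(\{\sinh(a)/L\}^{1/2})$. Finally, (A.1) implies $\cos_\Sigma(\hat\phi,\beta)\le t/\sqrt\kappa+Ct^2$. Averaging over the prior yields

$$\mathbb E\cos_\Sigma(\hat\phi,\beta)\le(1+o(1))\Big(\frac{\sinh a}{\kappa L}\Big)^{1/2}.$$

Since $L\sim p/s$, this matches the guarantee of Section A.4.1. □
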